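# Tree-width and the size of linear and semidefinite relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Ozbay proved that the level-$k$ Sherali–Adams relaxation of a vertex packing problem satisfies all valid inequalities of tree-width at most $k$, and suggested that one level might be saved. For each fixed $k\ge3$ we determine, up to a factor $n^{o(1)}$, how large an arbitrary linear or semidefinite relaxation with this property must be on the worst $n$-vertex graph. If the semidefinite blocks have order at most $b$, the optimal total order is
$$n^{k+1}/\min\{n,\,b^{1/\kappa}\},\qquad \kappa=2\lfloor k/2\rfloor .$$
Thus the exponent is $k+1$ for linear and second-order cone programs, and $k$ for semidefinite programs. The lower bound holds for graphs with $O(n)$ edges and needs no symmetry assumption.

## 1 Introduction

Let $STAB(G)$ be the stable set polytope of a graph $G$. Following Bienstock and Ozbay [BO04], an inequality has *tree-width at most $k$* if it is valid for $STAB(H)$ for some subgraph $H$ of $G$ of tree-width at most $k$. The tree-width of $G$ itself is unrestricted. Odd-hole and wheel inequalities have bounded tree-width, as do antiweb-wheel inequalities with bounded parameters.

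By [BO04], level $k$ of the Sherali–Adams hierarchy satisfies all inequalities of tree-width at most $k$. That paper closes by suggesting that level $k-1$ might suffice. Here we ask how much can be saved by any formulation at all.

A *formulation* consists of linear equations and a constraint $\mathcal L(x,y)\succeq0$, where $\mathcal L$ is an affine map into real symmetric block-diagonal matrices. Its *size* is the order of $\mathcal L$, and its *block size* is the largest order of a block. Block size 1 gives a linear program, whose size is its number of inequalities.

**Definition 1.1** *A $k$-relaxation of $G$ is a formulation whose projection to $x\in\mathbb R^{V(G)}$ contains $STAB(G)$ and satisfies every inequality of tree-width at most $k$.*

We prove the following.

**Theorem 1.2** *Fix $k\ge3$, and let $\kappa=2\lfloor k/2\rfloor$.*

*(1) For every $b\ge1$, every $n$-vertex graph has a $k$-relaxation of block size at most $b$ and size $O\big(n^{k+1}/\min\{n,b^{1/\kappa}\}\big)$.*

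*(2) Fix $\varepsilon>0$. For all sufficiently large $n$ there is a graph with $n$ vertices and $O(n)$ edges such that, for every $b\ge1$, each of its $k$-relaxations of block size at most $b$ has size at least $n^{k+1-\varepsilon}/\min\{n,b^{1/\kappa}\}$.*

The implied constants depend only on $k$ and, in (2), on $\varepsilon$. Part (2) is the main contribution.

On these graphs, level $k-1$ of the Sherali–Adams hierarchy has size $O(n^k)$. So the suggested saving is impossible for every linear formulation. Semidefinite formulations do achieve it, but they need blocks of order $n^{\kappa-o(1)}$, and they cannot lower the exponent any further. Section 3 records consequences for specific operators and shows that $k\ge3$ is needed in (2).

### 1.1 Preliminaries

#### 1.1.1 Tree-width

A *tree-decomposition* of $H$ assigns sets of vertices, called *bags*, to the nodes of a tree. Each edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The tree-width of $H$ is at most $k$ if this can be done with bags of size at most $k+1$. Every clique lies in a bag.

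Faenza, Muñoz and Pokutta [FMP22] showed that exact formulations for problems of tree-width $k$ can require size exponential in $k$. For fixed $k$ such problems have formulations of linear size. Our question is different, because one formulation must serve all low-width subgraphs at once.

#### 1.1.2 Lift-and-project operators and general formulations

The level-$k$ Sherali–Adams operator $SA^k$ [SA90] multiplies the constraints by products of at most $k$ factors $x_v$ or $1-x_v$, and linearizes. Applied to the edge formulation it gives $O(n^{k+1}+|E|n^k)$ inequalities. The case $b=1$ of Theorem 1.2(1) is essentially in [BO04]; see also Wainwright and Jordan [WJ04].

Lower bounds for arbitrary formulations rest on factorizations of slack matrices [Y91], [GPT13]. Chan, Lee, Raghavendra and Steurer [CLRS16] and Lee, Raghavendra and Steurer [LRS15] turn lower bounds for hierarchies into size bounds by planting a small hard instance at random in a large one. We follow this plan. The semidefinite bound of [LRS15, Theorem 1.8] leaves a gap of more than a factor two in the exponent. The usual reduction to stable sets, with vertices for all pairs of variables, loses a further factor.

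Kothari and Lin [KL26] and Pelleriti and Pokutta [PP26a] recently proved nearly exponential and exponential semidefinite lower bounds, the latter also for stable sets in sparse graphs. These do not determine the exponent for fixed $k$. Sharp polynomial bounds are known for the spanning tree polytope: its linear extension complexity is nearly cubic [PP26b], while semidefinite formulations of quadratic order exist [P26]. Restrictions on block size were studied by Fawzi and Parrilo [FP13] and by Averkov [A19], who also uses Ramsey's theorem.

#### 1.1.3 Strategy for the proof of Theorem 1.2

Write $\delta_\xi$ for the indicator polynomial of a point $\xi$ of a cube. The slack of an inequality of tree-width $k$ splits into nonnegative polynomials of degree at most $k$ in $k+1$ variables. The critical ones are $\delta_\xi+\delta_{\xi'}$ with $\xi,\xi'$ at odd distance. The largest odd distance in the $(k+1)$-cube is $\kappa+1$, and this gives (1).

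For (2) we build one inequality whose slack is $\delta_\xi+\delta_{\xi'}$ when its auxiliary variables are set optimally. These variables form long chains, and a Ramsey argument shows that they give no shortcut to a sum-of-squares certificate. We then place many copies of the inequality in a sparse graph. The Loomis–Whitney inequality limits the number of copies that one block can serve.

## 2 Proof of Theorem 1.2

### 2.1 The upper bound

**Lemma 2.1** *Let $H$ have tree-width at most $k$, and let $\alpha^Tx\le\beta$ be valid for $STAB(H)$. Then $\beta-\alpha^Tx=c+\sum_tg_t$, where $c\ge0$ and each $g_t$ is a multilinear polynomial of degree at most $k$ on a set $B_t$ of at most $k+1$ vertices, nonnegative on the stable subsets of $B_t$.*

*Proof.* Take a rooted tree-decomposition with bags $B_t$ of size at most $k+1$ in which adjacent bags differ. Let $S_t$ be the intersection of $B_t$ with its parent bag, empty at the root. Then $|S_t|\le k$.

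Let $V_t$ be the set of vertices outside $S_t$ in bags at or below $t$. For a stable 0/1 vector on $S_t$, let $\mu_t$ be the minimum of $-\sum_{v\in V_t}\alpha_vx_v$ over its stable extensions to $V_t$. On other vectors let $\mu_t=0$. Put
$$g_t=-\sum_{v\in B_t\setminus S_t}\alpha_vx_v+\sum_{s\text{ child of }t}\mu_s-\mu_t .$$
Each term involves at most $k$ variables. At a stable subset of $B_t$, optimal extensions for the children combine into a stable extension, so $g_t\ge0$. The sum telescopes, and $c=\beta+\mu_{\rm root}\ge0$. ■

The next lemma refines the top-degree case of the bound in [STKI17]; see also [FSP16].

**Lemma 2.2** *Let $B\subseteq V(G)$ with $|B|\le k+1$. Let $g$ be a multilinear polynomial on $B$ of degree at most $k$, nonnegative on stable sets. On stable sets, $g$ equals a sum of squares of polynomials on $B$, each with the following property: for some $K\subseteq B$ with $|K|\le k-\kappa$ and $|B\setminus K|\le\kappa+1$, all its monomials have at most $\kappa$ variables outside $K$.*

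*Proof.* If $|B|\le k$, choose $K$ with $|B\setminus K|\le\kappa$ and interpolate $\sqrt g$ on the stable sets. If $|B|=k+1$ and $B$ contains an edge, choose $K$ of size $k-\kappa\le1$ avoiding that edge. Interpolate $\sqrt g$ and discard the monomials containing the edge.

Otherwise $g\ge0$ on the whole $(k+1)$-cube. Its top coefficient vanishes, so its sums over the even and the odd points have a common value $s$. If $g\neq0$, then
$$g=\sum_{\xi\text{ even},\ \xi'\text{ odd}}\frac{g(\xi)g(\xi')}{s}\,(\delta_\xi+\delta_{\xi'})^2 .$$
For each term, let $K$ consist of $k-\kappa$ coordinates on which $\xi$ and $\xi'$ agree. The monomials containing $B\setminus K$ cancel in $\delta_\xi+\delta_{\xi'}$. ■

*Proof of Theorem 1.2(1).* Use variables $y_S$ standing for the monomials $\prod_{v\in S}x_v$. Impose $y_\emptyset=1$, $y_{\{v\}}=x_v$, and $y_S=0$ when $S$ is not stable. Polynomials that agree on stable sets then have the same linearization. By Lemma 2.1, it suffices to force the linearization of each $g_t$ to be nonnegative. All constraints below hold at the monomial vectors of stable sets.

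If $b$ is bounded by a constant, require the linearization of $\delta_\xi$ to be nonnegative for all $|B|\le k+1$ and $\xi\in\{0,1\}^B$. This takes $O(n^{k+1})$ inequalities.

For larger $b$, split $V(G)$ into $\lceil n/s\rceil$ groups of size at most $s$. For each union $W$ of at most $\kappa+1$ groups and each set $K$ of at most $k-\kappa$ vertices, impose
$$(y_{S\cup S'})_{S,S'}\succeq0, \tag{1}$$
where $S,S'$ range over the subsets of $W\cup K$ with at most $\kappa$ elements outside $K$. Every square in Lemma 2.2 is covered by one of these blocks. There are $O((n/s)^{\kappa+1}n^{k-\kappa})$ blocks of order $O(s^\kappa)$, so the size is $O(n^{k+1}/s)$. Take $s\le n$ as large as the block size permits. ■

### 2.2 The graphs

For an assignment $z$ to a CNF formula, let $\mathrm{viol}(z)$ be the number of violated clauses. The tree-width of a formula is that of the graph joining variables that share a clause. We use a variant of the standard reduction from satisfiability to stable sets.

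Let $\Phi$ have at most three literals per clause. The graph $G(\Phi)$ has a vertex for each variable and a vertex for each occurrence of a literal. The occurrences in a clause form a clique. An occurrence of $\neg v$ is adjacent to $v$. An occurrence of $v$ is joined to $v$ by a path with one new middle vertex.

An assignment $z$ defines a stable set $I(z)$. It consists of the true variables, the middle vertices next to false variables, and the first true occurrence in each satisfied clause.

**Lemma 2.3** *Suppose that $\Phi$ has tree-width at most $k$, where $k\ge3$, and that $\mathrm{viol}\ge\mu$ everywhere. Then $G(\Phi)$ has tree-width at most $k$, and some valid inequality for $STAB(G(\Phi))$ has slack $\mathrm{viol}(z)-\mu$ at $I(z)$ for all $z$.*

*Proof.* The variables of a clause lie in a bag. Starting there, advance along the at most three paths to the clause's clique, one vertex at a time. This needs bags of size at most 4.

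For a clause $C$, put
$$\phi_C(x)=1-\sum_{o}x_o+\sum_{v'}(1-x_v-x_{v'}).$$
Here $o$ ranges over the occurrences in $C$, $v'$ over its middle vertices, and $v$ is the variable next to $v'$. At any stable set, $\phi_C$ is a nonnegative integer. If it is zero, the values of the variable vertices satisfy $C$. So $\sum_C\phi_C\ge\mu$ is valid. At $I(z)$, $\phi_C$ is the indicator that $z$ violates $C$. ■

**The formula.** Let $d,L\ge1$ be integers, and let $u_0,\dots,u_k$ be variables. Put $\Delta=\{0,\dots,\kappa\}$. In $\{0,1\}^{k+1}$, let $\xi=0$ and let $\xi'$ be the incidence vector of $\Delta$. Their distance $\kappa+1$ is odd and at least 3.

Start with the list of all edges of the cube. Along a shortest path from $\xi$ to $\xi'$, duplicate the first, third, … edges and delete the others. The resulting list $C_1,\dots,C_m$ satisfies
$$|\{j:u\in C_j\}|=k+1+\delta_\xi(u)+\delta_{\xi'}(u). \tag{2}$$
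The edge $C_j$ is defined by $k$ equations $u_i=a^j_i$. Call one of these $k$ coordinates the *head* $h_j$, and let $E_j$ be the set of the other $k-1$.

*Chain $j$* has $L$ consecutive *segments*. Each segment has $k-1$ *steps*, labelled by the distinct elements of $E_j$. Number the steps $t=1,\dots,(k-1)L$. Step $t$, with label $i$, has new variables $w_t,e_{t,1},\dots,e_{t,d}$, private to chain $j$, and the clauses
$$\neg w_{t-1}\vee w_t\vee e_{t,1},\qquad \neg e_{t,p}\vee e_{t,p+1}\ \ (1\le p<d),\qquad \neg e_{t,d}\vee[u_i\ne a^j_i].$$
Here $w_0$ denotes the *head literal* $[u_{h_j}=a^j_{h_j}]$. The chain ends with the unit clause $\neg w_{(k-1)L}$. Such chains are a conditional form of the induction principle studied in [BP98].

Let $\Phi$ be the conjunction of all chains, and $X$ its set of variables. If $u\in C_j$, chain $j$ has a violated clause. So by (2),
$$f:=\mathrm{viol}-(k+1)\ge0 .$$
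The formula has tree-width at most $k$. To the bag $\{u_0,\dots,u_k\}$ attach, for each chain, the path of bags $\{u_i:i\in E_j\}\cup\{w_{t-1},w_t\}$. To the $t$-th of these attach $\{u_i,w_{t-1},w_t,e_{t,1}\}$, followed by the bags $\{u_i,e_{t,p},e_{t,p+1}\}$.

The *class* $X_l$ consists of $u_l$ and the $w$-variables of all chains with head $l$. The $e$-variables belong to no class. Put $D=(k+1)d(d+1)$. For $i\in\Delta$, call $J\subseteq X$ *$i$-admissible* if $|J|<D$ and $J\cap X_l=\emptyset$ for some $l\ne i$. Let $\mathcal V_i$ be the span of the monomials on $i$-admissible sets.

**Lemma 2.4** *For every $d$ there is an $L$ such that $f$, as a function on $\{0,1\}^X$, is not a sum of squares of members of $\bigcup_{i\in\Delta}\mathcal V_i$.*

We prove this in Section 2.4. Until then we fix the following, and all constants may depend on them.

**A.1.** An integer $d$ with $(k+1)/(d+1)<\varepsilon$, where we assume $\varepsilon<1$, and $\Phi$ as in Lemma 2.4.

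**A.2.** A function $\theta:\{0,1\}^X\to[-1,1]$ with $\mathbb E[\theta f]=-\gamma<0$, and with $\mathbb E[\theta g^2]\ge0$ for all $i\in\Delta$ and $g\in\mathcal V_i$.

Expectations are uniform. Such a $\theta$ exists by separation. The cone of sums of squares is closed because, in the Fourier basis, the total trace of the Gram matrices equals the mean of the function.

**The copies.** We give each variable $v$ a *window* $\Lambda(v)$, a sequence of $d$ distinct indices.

- The windows $\Lambda(u_i)$ are pairwise disjoint.
- For chain $j$, extend the sequence $\Lambda(u_{h_j})$ by one new index per step. Let $\Lambda(w_t)$ be the $d$ consecutive entries ending at the index of step $t$.
- If step $t$ has label $i$, concatenate $\Lambda(w_t)$ and $\Lambda(u_i)$. Let $\Lambda(e_{t,p})$ be entries $p,\dots,p+d-1$.

Let $U$ be the set of all indices. Then:

(W1) The windows of the variables of a clause use at most $d+1$ indices.

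(W2) $U$ is partitioned into sets $U_0,\dots,U_k$ with $\Lambda(v)\subseteq U_l$ for $v\in X_l$.

(W3) The windows of any $D$ variables use at least $(k+1)d$ indices.

For (W3), charge $u_i$ to an index of its window. Charge the $d+1$ variables of a step to the index of that step, which lies in all their windows.

Let $q$ be a large integer and $N=q^d$. For $\omega\in\{1,\dots,q\}^U$, rename each variable $v$ as $\omega(v)=(v,\omega|_{\Lambda(v)})$. This gives a copy $\Phi_\omega$ of $\Phi$. Let $\hat\Phi$ be the union of all copies. By (W1) it has $O(q^{d+1})$ variables and clauses, so $G=G(\hat\Phi)$ has $O(q^{d+1})$ vertices and edges. Given $n$, choose $q=\Theta(n^{1/(d+1)})$ so that $G$ has at most $n$ vertices, and pad with isolated vertices.

An assignment $z$ to $\hat\Phi$ induces an assignment $z_\omega$ to $\Phi$. Lemma 2.3, applied to the subgraph $G(\Phi_\omega)$, gives an inequality of tree-width at most $k$ whose slack at $I(z)$ is $f(z_\omega)$.

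### 2.3 The lower bound

Consider a $k$-relaxation of $G$ of size $r-1\geq 1$ and block size at most $b$. There are positive semidefinite matrices of order at most $r$, with a common block structure and blocks of order at most $b$, such that
$$f(z_\omega)=\langle A_\omega,B_z\rangle\quad\text{for all }\omega,z. \tag{3}$$
This is the standard factorization argument [Y91], [GPT13]. Restrict to the affine hull of the feasible set, and remove from each block its common kernel, so that the system is strictly feasible. By duality each slack has the form $\langle A,\mathcal L(x,y)\rangle+c$, with $A\succeq0$ block-diagonal and $c\ge0$. Evaluate at a lift of $I(z)$, and use one extra block of order 1 for $c$.

The next lemma is a version of the low-degree approximation in [LRS15]. Matrix norms are Frobenius norms.

**Lemma 2.5** *There are a constant $\eta>0$ and matrices $A_\omega\succeq0$ and $R(z)$, of one order at most $b$, such that:*

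*(a) $\mathbb E_\omega A_\omega\preceq I$, and $\operatorname{tr}A_\omega\le2r$ for all $\omega$;*

*(b) the entries of $R$ are polynomials of degree at most $\ell=O(\log r)$, and $\mathbb E_z\|R(z)\|^2=1$;*

*(c) $\mathbb E_{\omega,z}\big[\theta(z_\omega)\|A_\omega^{1/2}R(z)\|^2\big]\le-\eta$.*

*Proof.* In (3), restrict each block to the range of $\mathbb E A_\omega$ and change basis so that $\mathbb EA_\omega=I$. Then $\operatorname{tr}B_z\le\max f$. Replace $A_\omega$ by 0 whenever its trace exceeds $2r$. This affects at most half of the $\omega$, and gives (a).

Let $F(z)=\mathbb E_\omega[\theta(z_\omega)A_\omega]$. Its eigenvalues lie in $[-1,1]$, its entries have degree at most $|X|$, and $\mathbb E_z\langle F(z),B_z\rangle\le-\gamma/2$. Put $\zeta=\gamma/(4\max f)$. Then $\mathbb E_z\max\{0,-\lambda_{\min}(F(z))\}\ge2\zeta$. Hence $\lambda_{\min}(F(z))\le-\zeta$ with probability at least $\zeta$.

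Let $R=(I-F)^t$. Summing over the eigenvalues $\lambda$ of $F(z)$, we have
$$Z:=\mathbb E_z\|R\|^2=\mathbb E_z\sum_\lambda(1-\lambda)^{2t}\ge\zeta(1+\zeta)^{2t}.$$
Eigenvalues above $-\zeta/2$ contribute at most $r(1+\zeta/2)^{2t}$. For a suitable $t=O(\log r)$ this is at most $\zeta Z/8$. Therefore
$$\mathbb E_z\operatorname{tr}(FR^2)\le-\tfrac\zeta2\big(1-\tfrac\zeta8\big)Z+\tfrac\zeta8Z\le-\tfrac\zeta4Z .$$
Both $\mathbb E\operatorname{tr}(FR^2)$ and $Z$ are sums over blocks. So the same inequality holds for some block on which $R$ is not identically zero. Keep that block, normalize $R$, and take $\eta=\zeta/4$. ■

We will also need a counting lemma. For $i\in\Delta$, an *$i$-transversal* consists of one variable from each class $X_l$ with $l\ne i$.

**Lemma 2.6** *Let $\mathcal Y$ be a family of $h$ sets of variables of $\hat\Phi$. For each $i\in\Delta$, let $J_i$ be an $i$-transversal. Then*
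$$\Pr_\omega[\,\omega(J_i)\in\mathcal Y\text{ for all }i\in\Delta\,]\le h\,\min\{N,h^{1/\kappa}\}/N^{k+1}.$$

*Proof.* Condition on $\omega$ outside $\bigcup_{l\in\Delta}U_l$; for even $k$ there is nothing to condition on. Let $p_i$ be the conditional probability that $\omega(J_i)\in\mathcal Y$. The set $J_i$ has $k$ disjoint windows, and $\kappa$ of them remain random. So $\mathbb Ep_i\le h/N^k$ and $p_i\le\min\{1,h/N^\kappa\}$.

The $i$-th event does not depend on $\omega|_{U_i}$. The Loomis–Whitney inequality [LW49] states that, in a product of $\kappa+1$ finite uniform probability spaces, such events occur together with probability at most $\prod_ip_i^{1/\kappa}$. By the arithmetic–geometric mean inequality,
$$\mathbb E\prod_{i\in\Delta}p_i^{1/\kappa}\le\frac1{\kappa+1}\sum_{i\in\Delta}\mathbb E\,p_i^{1+1/\kappa}\le\frac h{N^k}\min\{1,h^{1/\kappa}/N\}.\qquad ■$$

*Proof of Theorem 1.2(2).* Take $A_\omega$ and $R$ from Lemma 2.5, with Fourier expansion $R=\sum_W\hat R_W\chi_W$. For a set $Y$ of variables of $\hat\Phi$, put
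$$M_Y=\sum_{W\supseteq Y}\hat R_W\hat R_W^T,\qquad M=M_\emptyset .$$
Then $\operatorname{tr}M=1$ and $0\preceq M_Y\preceq M$. Since $R$ has degree at most $\ell$,
$$\sum_{|Y|\le D}M_Y\preceq(\ell+1)^DM. \tag{4}$$
Let $a_\omega=\langle A_\omega,M\rangle=\mathbb E_z\|A_\omega^{1/2}R\|^2$. We have $a_\omega\le2r$ and $\mathbb Ea_\omega\le1$.

Put $\tau=2^{-|X|}(\eta/6)^2$. Call $J\subseteq X$ *heavy for $\omega$* if $\langle A_\omega,M_{\omega(J)}\rangle>\tau a_\omega$. Subsets of heavy sets are heavy. Call $\omega$ *good* if there is an $i\in\Delta$ for which all its heavy sets are $i$-admissible, and *bad* otherwise.

*Good copies contribute little.* Let $\omega$ be good. Write $R=R^0+R^1$, where $R^0$ collects the terms for which $\{v:\omega(v)\in W\}$ is heavy. Once $z$ is fixed outside $\omega(X)$, each entry of $A_\omega^{1/2}R^0$ lies in $\mathcal V_i$. So by A.2,
$$\mathbb E_z\big[\theta(z_\omega)\|A_\omega^{1/2}R^0\|^2\big]\ge0 .$$
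Parseval's identity gives $\mathbb E_z\|A_\omega^{1/2}R^1\|^2\le2^{|X|}\tau a_\omega=(\eta/6)^2a_\omega$. Substituting $R^0=R-R^1$ and using Cauchy–Schwarz, we get
$$\mathbb E_z\big[\theta(z_\omega)\|A_\omega^{1/2}R\|^2\big]\ge-\big(2(\eta/6)+(\eta/6)^2\big)a_\omega\ge-\tfrac\eta2a_\omega .$$
For bad $\omega$ the left side is at least $-a_\omega$. So Lemma 2.5(c) gives $\mathbb E[a_\omega\mathbf 1_{\omega\text{ bad}}]\ge\eta/2$. Values $a_\omega<\eta/4$ contribute at most $\eta/4$. Splitting $[\eta/4,2r]$ into dyadic intervals, we find $a>0$ with
$$a\cdot\Pr[\,\omega\text{ is bad and }a_\omega\ge a\,]=\Omega(1/\log r). \tag{5}$$

*There are few heavy sets.* Let $\mathcal Y$ consist of all sets $\omega(J)$ with $a_\omega\ge a$, $|J|\le D$ and $J$ heavy for $\omega$. Let $h=|\mathcal Y|$. Each $Y\in\mathcal Y$ satisfies
$$\operatorname{tr}M_Y\ge\frac{\tau a}{2r},\qquad\operatorname{tr}(M^{-1/2}M_YM^{-1/2})\ge\tau,$$
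with inverses taken on the range of $M$. The first bound follows from $\operatorname{tr}A_\omega\le2r$. If the second failed, we would have $M_Y\preceq\tau M$, contrary to heaviness. Combining each bound with (4),
$$h\le\tau^{-1}(\ell+1)^D\min\{2r/a,\ b\}. \tag{6}$$

*There are few bad copies.* A bad $\omega$ either has a heavy set of exactly $D$ variables, or has a heavy $i$-transversal for every $i\in\Delta$. For a fixed $J$ of size $D$, (W3) gives $\Pr[\omega(J)\in\mathcal Y]\le h/N^{k+1}$. For fixed transversals, Lemma 2.6 applies. There are only constantly many choices of these subsets of $X$. So by (6) the left side of (5) is
$$O\!\left(\frac{ah\min\{N,h^{1/\kappa}\}}{N^{k+1}}\right)=O\!\left(\frac{r(\log r)^{2D}\min\{N,b^{1/\kappa}\}}{N^{k+1}}\right).$$
Hence
$$r(\log r)^{2D+1}=\Omega\big(N^{k+1}/\min\{N,b^{1/\kappa}\}\big),$$
with constants independent of $b$. We may assume $\log r=O(\log n)$. Since $N\le n$ and $N=\Omega(n^{1-1/(d+1)})$, the choice of $d$ in A.1 gives the result for large $n$. ■

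### 2.4 Proof of Lemma 2.4

We begin with a known fact about representations of the group $\Gamma$ of order-preserving bijections of $\mathbb Q$; see Tsankov [T12] and Jahel and Tsankov [JT22]. We include a proof.

Let $\Gamma$ act orthogonally on a real Hilbert space $\mathcal H$. For finite $A\subset\mathbb Q$, let $\Gamma_A$ be the subgroup fixing $A$ pointwise. Let $\mathcal H_A$ be the space of vectors fixed by $\Gamma_A$, and $\pi_A$ the orthogonal projection onto it. Assume that $\bigcup_A\mathcal H_A$ is dense.

**Lemma 2.7** *For all finite $A,B\subset\mathbb Q$, we have $\pi_A\pi_B=\pi_{A\cap B}$.*

*Proof.* Let $C=A\cap B$ and $v\in\mathcal H_B$. The vector $gv$ depends only on $gB$, so write it as $v_{gB}$. Let $\mathcal B=\{gB:g\in\Gamma_C\}$. We claim that, for finite $A'\supseteq C$ and $y\in\mathcal H_{A'}$, the number $\langle v_{B'},y\rangle$ is the same for all $B'\in\mathcal B$ with $B'\cap A'=C$.

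Any two such sets are linked by moves that shift one point within the interval $I$ between its neighbors, to a place outside $A'$. Indeed, both can be moved to their coordinatewise maximum, rightmost point first. For one move, write $v_t$ for the vector with the moving point at $t\in I$.

By invariance and the symmetry of the inner product, $\langle v_t,v_{t'}\rangle$ is the same for all $t\ne t'$. Given $t,t'\in I\setminus A'$, choose distinct points $t_1,t_1',t_2,t_2',\dots$ of $I$, with $t_p$ in the same gap of $A'$ as $t$, and $t'_p$ in the same gap as $t'$. The vectors $v_{t_p}-v_{t'_p}$ are bounded and pairwise orthogonal. Each has inner product $\langle v_t-v_{t'},y\rangle$ with $y$. By Bessel's inequality this number is zero, which proves the claim.

Now choose $B_1,B_2,\dots\in\mathcal B$ meeting pairwise in $C$. Let $\bar v$ be a weak limit of a subsequence of the $v_{B_p}$. For $g\in\Gamma_C$ and large $p$ we have $gB_p\cap A'=C$. So $\langle g\bar v,y\rangle$ is the common value in the claim, whatever $g$ is. By density, $\bar v\in\mathcal H_C$. Taking $A'=A$ gives $\pi_Av=\bar v$. Thus $\pi_A\pi_B=\pi_C\pi_A\pi_B=\pi_C$. ■

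By Möbius inversion, the operators $\rho_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\pi_B$ are projections onto pairwise orthogonal subspaces, and $\pi_S=\sum_{A\subseteq S}\rho_A$. Also $g\rho_A=\rho_{gA}\,g$ for $g\in\Gamma$, and $\rho_Ag=\rho_A$ for $g\in\Gamma_A$. We write $\rho_s$ for $\rho_{\{s\}}$.

**Configurations.** The *letters* of chain $j$ are $\uparrow_j$ and, for each label $i\in E_j$, $\downarrow_{j,i}$. A *configuration* $c=(u,\sigma)$ consists of a point $u\in\{0,1\}^{k+1}$ and a map $\sigma$ from a finite subset of $\mathbb Q$, its *support*, to letters. Read the letters from left to right. The *value* of chain $j$ starts as the truth value of its head literal. It is set to 1 by $\uparrow_j$ and to 0 by $\downarrow_{j,i}$.

A configuration supported in $\{1,\dots,L\}$ defines an assignment to $\Phi$. The letter $\downarrow_{j,i}$ at position $s$ acts at the step labelled $i$ in segment $s$ of chain $j$. The letter $\uparrow_j$ at position $s$ acts at the first step of that segment. The variable $w_t$ is the value of its chain after step $t$. The variables $e_{t,p}$ are all 1 if a $\downarrow$ acts at that step, and all 0 otherwise. Then
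$$f(c)=\#\{\text{letters }\downarrow_{j,i}\text{ with }u_i=a^j_i\}+\#\{\text{chains with final value }1\}-(k+1). \tag{7}$$
We use (7) as the definition of $f(c)$ for arbitrary supports. Note the following property of these assignments.

(∗) For fixed $\sigma$, the variables in $X_l$ depend only on $u_l$, and the $e$-variables do not depend on $u$.

**Passing to a limit.** Suppose that Lemma 2.4 fails for some $d$. For every $L$ we can then write $f=\sum_{i\in\Delta}\|P^i\|^2$, where $P^i$ is a vector with entries in $\mathcal V_i$. We let different $P^i$ take values in orthogonal spaces.

The *type* of an inner product $\langle P^i(c),P^{i'}(c')\rangle$ consists of $i,i'$ and the pair $(c,c')$ up to the action of $\Gamma$. For supports of size at most $\nu$ there are finitely many types, and by (7) the inner products are at most $\nu+m$ in absolute value. Ramsey's theorem therefore gives an $L$, and a $\nu$-element subset of $\{1,\dots,L\}$, on which the type determines the inner product to within $1/\nu$.

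Let $\nu\to\infty$ along a subsequence on which the value of each type converges. The limit is a $\Gamma$-invariant positive semidefinite kernel. It yields vectors, again denoted $P^i(c)$, for all configurations $c$. They span a dense subspace of a real Hilbert space, on which $\Gamma$ acts by $gP^i(c)=P^i(gc)$.

Put $P=\sum_iP^i$. If $c$ has support $S$, then $P(c)\in\mathcal H_S$. So $\rho_AP(c)=0$ unless $A\subseteq S$, and
$$f(c)=\|P(c)\|^2=\sum_{A\subseteq S}\|\rho_AP(c)\|^2. \tag{8}$$
The closed spans of the different $P^i$ are orthogonal and invariant, so each $\rho_A$ preserves them.

A linear relation among the $P^i(c)$ survives in the limit if it holds for every order-preserving placement of the configurations in every $\{1,\dots,L\}$. This is because its squared norm is a combination of inner products.

A *neutral insertion* puts a word of letters of one chain into a gap of the support, where the last letter sets the value that the chain already had in that gap.

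**Lemma 2.8** *Let $c$ have support $S$, and let $A\subseteq S$.*

*(a) A neutral insertion does not change $\rho_AP(c)$.*

*(b) Changing the label of a $\downarrow$ outside $A$ does not change $\rho_AP(c)$.*

*(c) If $|A|\ge2$, then $\rho_AP(c)=0$.*

*(d) Suppose that the letter at $s$ is $\uparrow_j$, that chain $j$ has value 0 just before $s$, and that $u_i\ne a^j_i$ for some $i\in E_j$. Then $\rho_sP(c)=0$.*

*Proof.* (a) Let $\varphi(p)$ be the value of $\rho_AP$ after $p$ consecutive copies of the word are inserted. It does not depend on their positions in the gap, because $\rho_Ag=\rho_A$ for $g\in\Gamma_S$.

Consider $p+D$ copies, and let each of the last $D$ be present or absent. Each variable of $\Phi$ is affected by at most one of these $D$ choices. All monomials have fewer than $D$ variables, so the alternating sum of $P$ over the choices vanishes. Hence
$$\sum_{l=0}^D(-1)^l\binom Dl\varphi(p+l)=0\qquad\text{for all }p\ge0 .$$
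So $\varphi$ is a vector-valued polynomial. By (7) and (8), $\|\varphi(p)\|^2=O(p)$ as $p\to\infty$. Therefore $\varphi$ is constant.

For the remaining parts, let $\lambda_s$ be the letter at $s$. Let $\bar\lambda_s$ be a letter of the same chain that sets the value held just before $s$.

(b) To change $\lambda_s$ into $\lambda'$, replace it by the word $\lambda_s\bar\lambda_s\lambda'$ near $s$. Up to elements of $\Gamma_A$, the result arises by a neutral insertion from both the old and the new configuration. Apply (a).

(c) For each $s\in A$, replace $\lambda_s$ by $(\lambda_s\bar\lambda_s)^p\lambda_s$ near $s$, and call the result $c'$. Form a set $A'$ by choosing one of the $p+1$ displayed copies of each $\lambda_s$. Then $c'$ arises by neutral insertions from some $gc$ with $gA=A'$. So $\|\rho_{A'}P(c')\|=\|\rho_AP(c)\|$. Summing over $A'$ in (8),
$$(p+1)^{|A|}\,\|\rho_AP(c)\|^2\le f(c'). \tag{9}$$
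The right side is $O(p)$, which proves (c).

(d) Use (9) with $A=\{s\}$ and $\bar\lambda_s=\downarrow_{j,i}$. Now (7) gives $f(c')=f(c)$ for every $p$. ■

*Proof of Lemma 2.4.* Let $\sigma$ have a letter $\downarrow_{j,i_j}$ at position $j$, for $j=1,\dots,m$. Choose the label so that $\xi_{i_j}\ne a^j_{i_j}$ whenever possible.

For each $u$, form a configuration $c_u$ from $(u,\sigma)$ as follows. Delete the letters on chains whose head literal is false. If a remaining letter contributes to (7) and some other label would not, change it to that label. By (2) and (7),
$$\|P(c_u)\|^2=f(c_u)=\delta_\xi(u)+\delta_{\xi'}(u). \tag{10}$$
The deletions reverse neutral insertions. So by Lemma 2.8(a) and (b), $P(c_u)$ and $P(u,\sigma)$ have the same image under $\rho_\emptyset$. They also have the same image under $\rho_j$ if the letter at $j$ was left unchanged.

We show that every component of $P(c_\xi)$ vanishes, contradicting (10). By Lemma 2.8(c), only $\rho_\emptyset$ and the $\rho_j$ need attention.

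*The component $\rho_\emptyset$.* By (10), $\rho_\emptyset P(u,\sigma)=0$ for $u\notin\{\xi,\xi'\}$, and so the same holds for each $P^i$. Every monomial of $P^i$ misses a class other than $X_i$. By (∗),
$$\sum_{u:\ u_i=\xi_i}(-1)^{|u|}P^i(u,\sigma)=0 .$$
Since $i\in\Delta$, this sum includes $\xi$ but not $\xi'$. Applying $\rho_\emptyset$ gives $\rho_\emptyset P^i(\xi,\sigma)=0$. Hence $\rho_\emptyset P(c_\xi)=0$.

*The components $\rho_j$.* Let $j$ be in the support of $c_\xi$. Its letter was left unchanged, and $\xi$ lies in the half-cube $Q$ on which the head literal of chain $j$ is true.

Obtain $\sigma'$ from $\sigma$ by adding $\uparrow_j$ at $s$ and $\downarrow_{j,i_j}$ at $s'$, where $j<s<s'<j+1$. For $u\in Q$ put
$$\alpha(u)=\|\rho_jP(u,\sigma)\|^2,\qquad v(u)=\rho_sP(u,\sigma').$$
We must show that $\alpha(\xi)=0$.

Passing from $\sigma$ to $\sigma'$ is a neutral insertion, so the old components are unchanged. The letters at $j$ and $s$ also form a neutral insertion, so the component at $s'$ has squared norm $\alpha(u)$. Comparing (7) and (8) for $\sigma$ and $\sigma'$ gives
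$$\alpha(u)+\|v(u)\|^2=\begin{cases}1&\text{if }u_{i_j}=a^j_{i_j},\\0&\text{otherwise,}\end{cases}\qquad u\in Q. \tag{11}$$
If $\xi\notin C_j$, the choice of $i_j$ gives $\alpha(\xi)=0$.

Suppose then that $C_j=\{\xi,\xi''\}$. We have $\xi''\neq\xi'$, because $\xi'$ is not adjacent to $\xi$. So $P(c_{\xi''})=0$. The letter at $j$ is unchanged in $c_{\xi''}$, and therefore $\alpha(\xi'')=0$. By (11), $\|v(\xi'')\|=1$.

Let $\sigma''$ be $\sigma'$ with the letter at $s$ moved to another point between $j$ and $s'$. This changes only variables of class $X_{h_j}$. On $Q$, each other class is governed by its own coordinate of $u$, by (∗). Every monomial of $P$ misses some class, so
$$\sum_{u\in Q}(-1)^{|u|}\big(P(u,\sigma')-P(u,\sigma'')\big)=0 .$$
Apply $\rho_s$. The terms with $\sigma''$ vanish, since $s$ is not in its support. By Lemma 2.8(d), $v(u)=0$ for $u\in Q\setminus C_j$. What remains is $v(\xi)=v(\xi'')$. So $\|v(\xi)\|=1$, and (11) gives $\alpha(\xi)=0$. ■

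## 3 Applications

We first return to the closing suggestion of [BO04].

**Corollary 3.1** *For every $k\ge3$, some graph has a valid inequality of tree-width at most $k$ that is not implied by $SA^{k-1}$.*

*Proof.* On the graphs of Theorem 1.2(2), $SA^{k-1}$ has size $O(n^k)$. Take $b=1$ and $\varepsilon<1$. ■

The hypothesis $k\ge3$ is needed. Graphs of tree-width at most 2 are $t$-perfect [BU79], and $SA^1$ implies the odd-cycle inequalities [LS91]. So $SA^1$ is a 2-relaxation, of size $O(n^2)$ when there are $O(n)$ edges.

The corollary cannot be repaired by adding a comparable number of small conic constraints.

**Corollary 3.2** *Fix $k\ge3$.*

*(1) A $k$-relaxation built from linear and second-order cone constraints needs, in the worst case, total cone dimension $n^{k+1-o(1)}$.*

*(2) For fixed $\beta\ge0$, all $n$-vertex graphs have $k$-relaxations of size $O(n^k)$ and block size $O(n^\beta)$ if and only if $\beta\ge2\lfloor k/2\rfloor$.*

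*Proof.* A second-order cone of dimension $p$ can be expressed with $O(p)$ blocks of order at most 2, so (1) is the case $b=2$ of the theorem. For (2), apply both parts of the theorem, taking $\varepsilon<1-\beta/\kappa$ when $\beta<\kappa$. ■

For example, $SA^{k-1}$ together with any $O(n^{k-1})$ matrix inequalities of order $n+1$ is not a $k$-relaxation in general. On the other hand, each block (1) is a principal submatrix of Lasserre's moment matrix [L01] indexed by the sets of size at most $k$. That matrix therefore gives a $k$-relaxation, and its order is optimal up to $n^{o(1)}$ among all semidefinite formulations.

Finally, the lower bound uses very little of the definition of a $k$-relaxation.

**Proposition 3.3** *Fix $k\ge3$ and $\varepsilon>0$. There are a graph $H$ of tree-width at most $k$, a valid inequality $\alpha^Tx\le\beta$ for $STAB(H)$, and a constant $\gamma'>0$ with the following property. The bound of Theorem 1.2(2) holds for every formulation whose projection contains $STAB(G)$ and satisfies $\alpha^Tx\le\beta+\gamma'$ on all copies of $H$ in $G$.*

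*Proof.* Take $H=G(\Phi)$, the inequality of Lemma 2.3, and $\gamma'=\gamma/2$. Then $\mathbb E[\theta(f+\gamma')]\le-\gamma/2$, so Section 2.3 applies with $f+\gamma'$ in place of $f$. ■

Our graph $H$ comes from Ramsey's theorem, and we have made no attempt to bound its size. We also leave open whether the factor $n^{\varepsilon}$ in Theorem 1.2(2) can be replaced by a constant.

## References

[A19] G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, *SIAM J. Appl. Algebra Geom.* **3** (2019).

[BO04] D. Bienstock and N. Ozbay, Tree-width and the Sherali–Adams operator, *Discrete Optimization* **1** (2004), 13–21.

[BP98] S. Buss and T. Pitassi, Good degree bounds on Nullstellensatz refutations of the induction principle, *J. Comput. System Sci.* **57** (1998).

[BU79] M. Boulala and J.-P. Uhry, Polytope des indépendants d'un graphe série-parallèle, *Discrete Math.* **27** (1979).

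[CLRS16] S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer, Approximate constraint satisfaction requires large LP relaxations, *J. ACM* **63** (2016).

[FMP22] Y. Faenza, G. Muñoz and S. Pokutta, New limits of treewidth-based tractability in optimization, *Math. Programming* **191** (2022), 559–594.

[FP13] H. Fawzi and P. A. Parrilo, Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity, arXiv:1311.2571.

[FSP16] H. Fawzi, J. Saunderson and P. A. Parrilo, Sparse sums of squares on finite abelian groups and improved semidefinite lifts, *Math. Programming* **160** (2016).

[GPT13] J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.* **38** (2013).

[JT22] C. Jahel and T. Tsankov, Invariant measures on products and on the space of linear orders, *J. Éc. polytech. Math.* **9** (2022).

[KL26] P. K. Kothari and A. D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300.

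[L01] J. B. Lasserre, An explicit exact SDP relaxation for nonlinear 0-1 programs, *Proc. IPCO* (2001), 293–303.

[LRS15] J. R. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, *Proc. STOC* (2015); arXiv:1411.6317.

[LS91] L. Lovász and A. Schrijver, Cones of matrices and set-functions and 0-1 optimization, *SIAM J. Optim.* **1** (1991), 166–190.

[LW49] L. H. Loomis and H. Whitney, An inequality related to the isoperimetric inequality, *Bull. Amer. Math. Soc.* **55** (1949).

[P26] S. Pokutta, (Approximate) symmetric extension complexity of the spanning tree polytope, arXiv:2606.17017.

[PP26a] N. Pelleriti and S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578.

[PP26b] N. Pelleriti and S. Pokutta, A near-cubic lower bound on the extension complexity of the spanning tree polytope, arXiv:2612.14834.

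[SA90] H. D. Sherali and W. P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* **3** (1990), 411–430.

[STKI17] S. Sakaue, A. Takeda, S. Kim and N. Ito, Exact semidefinite programming relaxations with truncated moment matrix for binary polynomial optimization problems, *SIAM J. Optim.* **27** (2017).

[T12] T. Tsankov, Unitary representations of oligomorphic groups, *Geom. Funct. Anal.* **22** (2012); arXiv:1101.2194.

[WJ04] M. J. Wainwright and M. I. Jordan, Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations, Technical Report 671, Department of Statistics, UC Berkeley (2004).

[Y91] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.* **43** (1991).
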